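# Approximate Cross-Validation in High Dimensions: Assessment and Selection without Support Recovery or Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\ell_1$-regularized models, leave-one-out cross-validation (LOOCV) is often replaced by a single Newton step on the fitted support $\hat S$. The main high-dimensional guarantees for this shortcut assume either that a true support is recovered exactly or that the covariates are Gaussian. We show that neither is needed. For linear and logistic regression, we ask only that the data be sub-Gaussian and that the response contain some noise. The covariates may be discrete, may have dependent coordinates, and may far outnumber the $N$ observations, and the model may be wrong. Whenever the fit passes a computable sparsity check, the approximation is within $(1+|\hat S|)/N^{3/2}$ of exact LOOCV, up to logarithmic factors. This accuracy is enough for model selection. We prove that tuning the regularization parameter by approximate LOOCV satisfies an oracle inequality with leading constant one and a nearly parametric remainder. Both results rest on a new anti-concentration bound for the fitted coefficients that uses only the independence of the observations.

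## 1 Introduction

Cross-validation is used to assess a fitted model and to select among competing ones. Its leave-one-out form requires $N$ additional fits, which is often too expensive. For $\ell_1$-regularized problems, a popular remedy is to fit once, freeze the support, and approximate each refit by one Newton step (Obuchi and Kabashima, 2016; Wang et al., 2018; Rahnama Rad and Maleki, 2020).

Stephenson and Broderick (2020) showed that the error of this method can be governed by the support size instead of the full dimension $D$. Their proof shows that all $N$ refits recover the same true support. It needs a well-specified sparse model, independent covariate entries, incoherence, a beta-min condition, a sufficiently large regularization parameter $\lambda$, and a support of size $o((N/\log N)^{2/5})$. They identify model selection as a central open problem.

Later work lets the support change, in the regime where $D$ is proportional to $N$. Auddy et al. (2024) prove consistency for the elastic net. Bellec (2025, 2026) obtains an $O(N^{-1/2})$ error for strongly convex penalties. Lin et al. (2026) bound the number of support changes, and the error from freezing the support, for block penalties with a ridge term. All of these results assume Gaussian covariates.

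We prove that the method works without support recovery and without Gaussian data. Theorem 1 bounds its error by $(1+|\hat S|)N^{-3/2}$, up to logarithms, for every sub-Gaussian distribution with noisy responses. For the elastic net with $D\asymp N$, this gives the Gaussian rate $N^{-1/2}$, up to logarithms, for data that may have no density and no independent coordinates. The theorem also covers the pure $\ell_1$ penalty with $\log D$ as large as a small power of $N$. There the support may be as large as a constant multiple of $N/\log(e+D/N)$.

**From assessment to selection.** Theorems 2 and 3 show that approximate LOOCV resolves differences in risk finely enough to tune $\lambda$ with leading constant one. Earlier results on tuning are of a different kind. Homrighausen and McDonald (2014) prove risk consistency of exact LOOCV for the Lasso. Chetverikov et al. (2021) obtain nearly optimal rates for $K$-fold cross-validation. Miolane and Montanari (2021) and Bellec and Shen (2022) study adaptive tuning for Gaussian covariates with $D\asymp N$. Wilson et al. (2020) give examples where approximate LOOCV fails for non-smooth penalties, and they propose a proximal modification. We analyze the unmodified Newton step. To our knowledge, our oracle inequality is new in this generality even for exact LOOCV.

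## 2 Overview of the approximation

Let $(x_n,y_n)$, $n\in[N]$, be i.i.d. copies of $(x,y)\in\mathbb R^D\times\mathbb R$. The loss is $f(t,y)=b(t)-yt$. For linear regression, $b(t)=t^2/2$. For logistic regression, $b(t)=\log(1+e^t)$ and $y\in\{0,1\}$. In both cases $0<b''\le1$ and $|b'''|\le1$. For a dataset $I$, define
$$
F_I(\theta)=\frac1N\sum_{n\in I}f(x_n^T\theta,y_n)+\frac\mu2\|\theta\|^2,\qquad
\theta_I\in\arg\min_\theta\ F_I(\theta)+\lambda\|\theta\|_1 .
$$
Here $\|\cdot\|$ is the Euclidean norm, and ties are broken by least norm. The ridge parameter $\mu\ge0$ is fixed, and $\mu=0$ is allowed. Write $F$, $\hat\theta$ and $\hat S=\operatorname{supp}\hat\theta$ for the full data, and $F_{\setminus n}$, $\hat\theta_{\setminus n}$ when point $n$ is removed.

Let $\psi_n=y_n-b'(x_n^T\hat\theta)$. The Newton step approximation $\mathrm{NS}_n$ to $\hat\theta_{\setminus n}$ is zero outside $\hat S$, and
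$$
(\mathrm{NS}_n)_{\hat S}=\hat\theta_{\hat S}-\frac{\psi_n}{N}\big[\nabla^2F_{\setminus n}(\hat\theta)_{\hat S\hat S}\big]^{-1}x_{n\hat S}.
$$
With rank-one updates, all $N$ steps cost $O(|\hat S|^3+N|\hat S|^2)$. We compare
$$
\mathrm{LOO}=\frac1N\sum_n f(x_n^T\hat\theta_{\setminus n},y_n)
\qquad\text{and}\qquad
\mathrm{ALO}=\frac1N\sum_n f(x_n^T\mathrm{NS}_n,y_n).
$$

## 3 Problems beyond support recovery

The first problem is that the support moves. A coordinate close to entering or leaving the model can change status when a point is removed, and the Newton step cannot see this. We must show that few coordinates are so close. Gaussian analyses get this from the density of the covariates. With discrete covariates and binary labels, there is no continuous variable to use.

The second problem is the accuracy required. Up to logarithms, the training error is already within $(1+|\hat S|)/N$ of LOO, and competing sparse fits can differ in risk by the same order. An error bound of $N^{-1/2}$ is therefore uninformative when $|\hat S|\ll\sqrt N$. Selection needs an error that is small relative to $|\hat S|/N$.

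The third problem is that convexity alone cannot give a guarantee for discrete data. In the next result, the Newton step uses the Hessian of the penalty at the fit.

**Proposition 1.** *Consider linear regression with $D=N$, where $y$ and the entries of $x$ are independent random signs. There is a deterministic 1-strongly convex penalty, smooth near every possible fit, for which $\mathrm{ALO}-\mathrm{LOO}\ge c>0$ with probability tending to one.*

The proof is in Appendix B. So a guarantee for all strongly convex penalties, of the kind available for Gaussian covariates, is false in our setting. We will have to use the structure of the $\ell_1$ norm.

## 4 Approximation quality in high dimensions

We make two assumptions on the data. The first excludes extreme observations.

**Assumption 1.** $\mathbb E\exp(y^2/\kappa^2)\le2$, and $\mathbb E\exp((w^Tx)^2/\kappa^2)\le2$ for every unit vector $w$.

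This concerns only one-dimensional marginals. It allows, for example, arbitrary mixtures of centered product distributions on a bounded alphabet. For such mixtures, even $\|x\|^2$ need not concentrate. The second assumption says that the response is noisy.

**Assumption 2.** $\Sigma:=\mathbb E[\operatorname{Var}(y\mid x)\,xx^T]\succeq\kappa^{-1}\mathrm{Id}$.

No model is assumed for $\mathbb E[y\mid x]$, and the noise may be heteroskedastic. Our bounds involve a parameter $L$, which the reader may take to be $\log(ND)$. A larger $L$ gives higher confidence. Below, $a$ is a sufficiently large absolute constant.

**Assumption 3.** $\log(ND)\le L\le N^{1/(4a)}$.

Some restriction on the fit is unavoidable, because for $\mu=0$ the Newton step is undefined once $|\hat S|\ge N$. We use a check that can be computed from the single fit. Define
$$
\hat D=\sum_{j=1}^D\exp\Big(-L^4\sqrt N\,\big(\lambda-|\nabla_jF(\hat\theta)|\big)\Big).
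$$
Each active coordinate contributes one to $\hat D$. Each inactive coordinate is discounted exponentially in the slack of its optimality condition.

Let $s$ be the largest integer with $s\log(e+D/s)\le AN$, so that $s\asymp N/\log(e+D/N)$. If $\mu=0$, then $A$ is a sufficiently small constant depending on $\kappa$. If $\mu>0$, then $A$ is any fixed positive constant.

**Definition 1.** The value $\lambda$ is *admissible* if $\hat D\le s$.

Throughout, $c$ and $C$ are positive constants depending only on $\kappa,\mu,A$, and $N$ is sufficiently large in terms of these.

**Proposition 2.** *Take Assumptions 1–3.*

1. *If $\mu>0$ and $D\le AN/2$, then every $\lambda$ is admissible.*
2. *For any $\mu\ge0$, with probability at least $1-e^{-cL^2}$, every $\lambda\ge C\sqrt{\log(e+D/N)/N}$ is admissible.*

Smaller values of $\lambda$ are covered whenever they pass the check.

**Theorem 1 (Accuracy).** *Take Assumptions 1–3 and fix $\lambda\ge L/N$. With probability at least $1-C/L$, either $\lambda$ is not admissible, or $\hat D\le2|\hat S|+L^{12}$ and*
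$$
\frac1N\sum_n\big|\operatorname{supp}\hat\theta_{\setminus n}\,\triangle\,\hat S\big|\le L^a\frac{1+|\hat S|}{N^{1/2}},
$$
$$
\frac1N\sum_n\|\mathrm{NS}_n-\hat\theta_{\setminus n}\|^2\le L^a\frac{1+|\hat S|}{N^{5/2}},
$$
$$
|\mathrm{ALO}-\mathrm{LOO}|\le\frac1N\sum_n\big|f(x_n^T\mathrm{NS}_n,y_n)-f(x_n^T\hat\theta_{\setminus n},y_n)\big|\le L^a\frac{1+|\hat S|}{N^{3/2}} .
$$

The bounds depend on the observed support size, and $D$ enters them only through $L$. The infinitesimal jackknife uses $\nabla^2F$ in place of $\nabla^2F_{\setminus n}$. It satisfies the last bound with the additional term $L^a(1+|\hat S|)^2/N^2$.

### 4.1 Model assessment

Let $\mathrm{Err}(\theta)=\mathbb Ef(x^T\theta,y)$. Under Assumptions 1 and 2 it has a unique minimizer $\theta^*$, which need not be sparse. Define
$$
\mathcal E(\theta)=\mathrm{Err}(\theta)-\mathrm{Err}(\theta^*),\qquad
\Xi=\frac1N\sum_nf(x_n^T\theta^*,y_n)-\mathrm{Err}(\theta^*),\qquad
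\varepsilon=\frac{L^a}{\sqrt N}.
$$

**Theorem 2 (Assessment).** *Take Assumptions 1–3 and fix $\lambda\ge L/N$. With probability at least $1-C/L$, either $\lambda$ is not admissible or*
$$
\big|\mathrm{ALO}-\mathrm{Err}(\hat\theta)-\Xi\big|\le\varepsilon\Big(\varepsilon+\sqrt{\mathcal E(\hat\theta)}\Big).
$$
*The same holds for $\mathrm{LOO}$.*

The term $\Xi$ is a centered i.i.d. average. It does not depend on $\lambda$, so it cancels when two fits are compared.

### 4.2 Model selection

**Theorem 3 (Selection).** *Take Assumptions 1–3, and let $\mathcal G\subset[L/N,\infty)$ be a deterministic finite grid. Let $\hat\lambda$ minimize $\mathrm{ALO}$ over the admissible values in $\mathcal G$. With probability at least $1-C|\mathcal G|/L$, if some value is admissible then*
$$
\sqrt{\mathcal E(\hat\theta_{\hat\lambda})}\le\min_{\lambda\in\mathcal G\text{ admissible}}\sqrt{\mathcal E(\hat\theta_\lambda)}+\frac{3L^a}{\sqrt N}.
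$$
*The same holds for selection by $\mathrm{LOO}$.*

Suppose the grid has polylogarithmic size, and take $L=|\mathcal G|\log(ND)$. Then the ratio of the selected excess risk to the best admissible excess risk tends to one, provided the latter is much larger than $L^{2a}/N$. The procedure needs one fit per grid point and no estimate of the noise level.

### 4.3 Outline of the proof

In suitable units, each coordinate has a position $z_j$ and is active when $|z_j|>N\lambda$. One observation typically moves $z_j$ by a constant amount. We need to show that the number of coordinates near the threshold is only about $N^{-1/2}$ times the support size.

We first resample one label and apply an identity in the style of Stein's method. This gives the desired bound, except for an error caused by the coordinates that cross the threshold. That error is of the same order as the quantity being bounded, so this step alone is circular. It leaves open the possibility that many coordinates hold one another at the threshold.

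We rule this out by resampling a block of $K$ observations, where $K$ is a large constant. The block pushes the near-threshold coordinates by about $\sqrt K$ each, in directions that the other coordinates cannot absorb. So many of them move by $\sqrt K$. But the resampled data have the same distribution as the original data, and by the pigeonhole principle we can choose $K$ so that few coordinates lie at a distance comparable to $\sqrt K$. Hence those at a constant distance are a small fraction of those at a polylogarithmic distance. This makes the error in the first step small enough to absorb. Appendix A gives the full proof.

## 5 Conclusions and future work

A Newton step on the fitted support is accurate for general sub-Gaussian data with noisy responses, and it is accurate enough to tune $\lambda$ with leading constant one. Several questions remain. We have not optimized the exponent $a$, and we do not claim that the rate for $|\mathrm{ALO}-\mathrm{LOO}|$ is the best possible. Our assumptions force $\mathbb E xx^T$ to be well conditioned, which excludes strong factor structure. Finally, Theorem 3 compares only admissible fits, so it says nothing about nearly interpolating ones.

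## Appendix A: Proofs from Section 4

### A.1 Notation and basic identities

We write $Q\prec Q'$ if $|Q|\le L^{a'}Q'$ for an absolute constant $a'$ and all large $N$. The constant $a\ge13$ is chosen last, larger than all such exponents. Until then we use only $L^{50}\le N$.

An event is *negligible* if it has probability $O(e^{-cL^2})$. A union of $\mathrm{poly}(N,D)$ negligible events is negligible. Pointwise inequalities are asserted outside a negligible event, and expectations are taken over its complement. Where we use an exact expectation, the integrand has second moment at most $\mathrm{poly}(N,D)$. Restoring the negligible event then costs $O(e^{-cL^2})$, which we omit. We often use the following consequence of Assumption 1: if $w$ is independent of $x$, then $|w^Tx|\le L\|w\|/C$ for any fixed $C$.

Call a set or a vector *sparse* if it has at most $30s$ elements or nonzero entries. Let $\|w\|_*=\max_{T\text{ sparse}}\|w_T\|$. Put
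$$
\tau=N\lambda\ge L,\qquad \delta=L^{12},\qquad r=\sqrt N/L^4,\qquad h(t)=e^{-(\tau-|t|)_+/r}.
$$
Then $\delta\le r$ and $L^{12}\le s\le AN$. For a dataset $I$, define
$$
\beta_I=N\theta_I,\qquad u_I=-N\nabla F_I(\theta_I),\qquad z_I=u_I+\beta_I,\qquad \gamma_j(I)=\big||z_{I,j}|-\tau\big|,
$$
$$
\sigma_I=L^{12}+\sum_jh(z_{I,j}),\qquad \Phi_I=\sum_je^{-\gamma_j(I)/\delta}.
$$
The optimality condition $u_I\in\tau\,\partial\|\beta_I\|_1$ says that $\beta_I$ is the soft-thresholding of $z_I$ at level $\tau$. Thus $\gamma_j$ is the distance of coordinate $j$ from a change of status. Both $\Phi_I$ and $|\operatorname{supp}\theta_I|$ are at most $\sigma_I$. For the full data, $\sigma=L^{12}+\hat D$.

For $J\supseteq I$, put $\psi_k(J)=y_k-b'(x_k^T\theta_J)$ and $p_J=\sum_{k\in J\setminus I}\psi_k(J)x_k$. Let $J,J'\supseteq I$, and let $\Delta$ denote the value at $J$ minus the value at $J'$. Let $\bar M$ be the average of $\nabla^2F_I$ on the segment between the two fits. Then
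$$
\Delta u+\bar M\Delta\beta=\Delta p,\qquad \Delta\beta^T\bar M\Delta\beta\le\Delta\beta^T\Delta p. \tag{1}
$$
The inequality holds because $\Delta u_j\Delta\beta_j\ge0$. Also $\Delta\beta=\bar\Lambda\Delta z$, where $\bar\Lambda$ is the diagonal matrix of secant slopes of soft-thresholding, with entries in $[0,1]$. Hence
$$
(\mathrm{Id}-\bar\Lambda+\bar M\bar\Lambda)\Delta z=\Delta p. \tag{2}
$$
For $J=I\cup\{k\}$ and $J'=I$, (1) gives $\psi_k(J)\,x_k^T\Delta\beta\ge0$. Since $b'$ is increasing,
$$
|\psi_k(J)|\le|y_k-b'(x_k^T\theta_I)|. \tag{3}
$$

### A.2 Curvature and stability

The first lemma uses standard net and VC bounds (Vershynin, 2018) and the small-ball method (Koltchinskii and Mendelson, 2015).

**Lemma 1.** *Each fixed moment of $\|x\|_*^2/N$ is bounded by a constant. If $N/2\le|I|\le N$, then the following hold for a constant $C_0$ and all sparse $w,\theta$.*

*(a) For $n\in I$, $\|x_n\|_\infty\le L$ and $|y_n|\le L$. Also $\sum_{n\in I}y_n^2\le CN$ and $\sum_{n\in I}(w^Tx_n)^2\le CN\|w\|^2$. The bounds on $x_n$ also hold for $\Sigma^{-1}x_n$.*

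*(b) If $F_I(\theta)\le2$, then $\|\theta\|\le C_0$.*

*(c) If $\|\theta\|\le C_0$, then $w^T\nabla^2F_I(\theta)w\ge c\|w\|^2$.*

*Proof.* There are $e^{O(AN)}$ sparse supports, so the sparse unit vectors have a $1/4$-net of size $e^{O(AN)}$. Bernstein's inequality and a union bound give (a) and the moment bound. If $\mu>0$, then (c) is immediate, and (b) follows from $f\ge-y^2/2$.

Now let $\mu=0$. By Assumption 2 and Cauchy–Schwarz, there is $c_1>0$ such that
$$
\mathbb E\big[\operatorname{Var}(y\mid x)\,1\{|w^Tx|\ge c_1\}\big]\ge c\quad\text{for all unit }w.
$$
So for a large constant $C_1$, each event $\{|w^Tx|\ge c_1,\ |\theta^Tx|\le C_1\|\theta\|\}$ has probability at least $c$. In logistic regression, so does each event $\{(1-2y)w^Tx\ge c_1\}$, because both labels have conditional probability at least $\operatorname{Var}(y\mid x)$.

For fixed sparse supports, these two families have VC dimension $O(s)$. A union bound over supports shows that all their empirical frequencies are within $O(\sqrt A)$ of their probabilities. For small $A$, each event therefore contains at least $cN$ sample points.

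The first family gives (c) for any fixed $C_0$. In linear regression it also gives $F_I(\theta)\ge c\|\theta\|^2-C\|\theta\|$. In logistic regression, $f(t,y)\ge((1-2y)t)_+$, so the second family gives $F_I(\theta)\ge c\|\theta\|$. This proves (b). ∎

With probabilities in place of frequencies, the same argument applies to all vectors. It shows that $\theta^*$ exists, that $\|\theta^*\|\le C$, and that $c\,\mathrm{Id}\preceq\nabla^2\mathrm{Err}\preceq C\,\mathrm{Id}$ on each fixed ball.

**Lemma 2.** *Let $J=I\cup\{k\}$, and suppose $\min(\sigma_I,\sigma_J)\le5s$. Then both minimizers are unique and have norm at most $C_0$. Moreover,*
$$
|\psi_k(J)|\le L,\qquad \|\beta_J-\beta_I\|\le CL^2\sqrt{\sigma_I},\qquad |\sigma_J-\sigma_I|\le CL^6\sigma_I/\sqrt N .
$$

*Proof.* Give point $k$ a weight $t\in[0,1]$. All minimizers at a given $t$ share the same gradient, and the minimizers lie in a compact set. Hence $u(t)$ and $\sigma(t)$ are well defined and continuous.

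If $\sigma(t)\le6s$, every minimizer is supported on the sparse set $\{j:|u_j(t)|=\tau\}$. Comparison with $\theta=0$ gives $F_I(\theta(t))\le2$. By Lemma 1, the minimizer has norm at most $C_0$ and is unique.

Let $\theta^\circ$ minimize the objective of $I$ over the ball of radius $C_0$. It is independent of point $k$. For $t>0$, comparing objective values gives $f(x_k^T\theta(t),y_k)\le f(x_k^T\theta^\circ,y_k)$. In linear regression this means $|\psi_k(t)|\le|y_k-x_k^T\theta^\circ|\le L$. In logistic regression, $|\psi_k(t)|\le1$.

Now compare two weights $t,t'$ with $\bar\sigma=\max(\sigma(t),\sigma(t'))\le6s$. Equation (1) holds with $\Delta p=(t\psi_k(t)-t'\psi_k(t'))x_k$, and $\|\Delta p\|_\infty\le2L^2$. Lemma 1(c) gives $\|\Delta\beta\|\le CL^2\sqrt{\bar\sigma}$.

Let $T$ index the $\min(D,\lceil\bar\sigma\rceil)$ largest values of $|\Delta u_j|$. By (1) and Lemma 1(a), $\|\Delta u_T\|\le CL^2\sqrt{\bar\sigma}$. So $\|\Delta u_T\|_1\le CL^2\bar\sigma$, and $|\Delta u_j|\le CL^2$ outside $T$. We have $h(z_j)=h(u_j)$, and both $h$ and $\log h$ are $1/r$-Lipschitz. Using the first property on $T$ and the second outside $T$ gives $|\Delta\sigma|\le CL^2\bar\sigma/r$.

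Starting from the endpoint with $\sigma\le5s$, continuity now shows that $\sigma(t)$ never reaches $6s$. The bounds therefore hold between $t=0$ and $t=1$. ∎

We localize all expectations with a weight. Let $\mathrm{cut}(t)=\min\{1,(3-t)_+\}$, and define
$$
\chi_I=\mathrm{cut}(\sigma_I/s)/\sigma_I,\qquad \langle Q\rangle=\mathbb E[\chi_IQ].
$$
For an admissible full fit, $\chi=1/\sigma$. Lemma 2 gives, for datasets differing in one point,
$$
|\chi_I-\chi_J|\le\frac{CL^6}{\sigma_I\sqrt N}\,1\{\sigma_I\le4s\}. \tag{4}
$$
Datasets that occur together below differ in a bounded number of points. Their values of $\sigma$ agree up to a factor $1+o(1)$, so we often drop the subscript. If $Q\prec\sigma$, then changing the dataset in the weight changes $\langle Q\rangle$ by a term $\prec N^{-1/2}$.

### A.3 Linearization

This subsection reduces the approximation error to the coordinates near the threshold. Related reductions appear in Auddy et al. (2024) and Lin et al. (2026).

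Fix a *base* dataset $I$ with $\sigma_I\le4s$, and a bounded number of new points $(x_k,y_k)$ independent of it. A *nearby* dataset consists of $I$ and some of the new points. Let $S=\operatorname{supp}\theta_I$, let $\Lambda$ be the diagonal indicator of $S$, and put
$$
M=\nabla^2F_I(\theta_I),\qquad B=(\mathrm{Id}-\Lambda+M\Lambda)^{-1},\qquad \zeta=L^8\sigma/N .
$$
Explicitly, $(Bp)_S=M_{SS}^{-1}p_S$, and $(Bp)_j=p_j-M_{jS}M_{SS}^{-1}p_S$ for $j\notin S$. By Lemma 1, every row of $B$ has norm at most $C$, and $B_{jj}\ge c$.

Let $p=\sum_kt_kx_k$, where the coefficients $|t_k|\le L$ may depend on all the data. Put $v=Bp$. Each $x_k$ is independent of $I$, so bounding the summands separately gives
$$
\|v\|_\infty\le L^3,\qquad \max_{m\in I}|x_m^T\Lambda v|\le L^4\sqrt\sigma . \tag{5}
$$

Let $\bar M$ be any average of $\nabla^2F_I$ over the convex hull of $\theta_I$ and two nearby fits. By Lemma 2, these fits are within $L^3\sqrt\sigma/N$ of $\theta_I$. Since $|b'''|\le1$, Cauchy–Schwarz and Lemma 1(a) give, for sparse $w$ and any $w'$,
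$$
|w^T(\bar M-M)w'|\le C\|w\|\,\frac{L^3\sqrt\sigma}{N}\,\max_{m\in I}|x_m^Tw'|. \tag{6}
$$
In particular, $\|(\bar M-M)\Lambda v\|_*\le\zeta$.

**Lemma 3.** *Let $\bar\Lambda$ be diagonal with entries in $[0,1]$. Suppose $\bar\Lambda=\Lambda$ outside a set $V$, where $S\cup V$ is sparse. Then $(\mathrm{Id}-\bar\Lambda+\bar M\bar\Lambda)\bar v=p$ has a unique solution, and*
$$
\|\bar v-v\|_*\le C(\|v_V\|+\zeta),\qquad p^T(\bar\Lambda\bar v-\Lambda v)\prec|V|+\sigma/\sqrt N .
$$

*Proof.* Suppose $(\mathrm{Id}-\bar\Lambda+\bar M\bar\Lambda)\eta=p'$. Taking the inner product with $\bar\Lambda\eta$ gives $c\|\bar\Lambda\eta\|^2\le\|\bar\Lambda\eta\|\,\|p'\|_*$. Since $\eta=p'+(\mathrm{Id}-\bar M)\bar\Lambda\eta$, it follows that $\|\eta\|_*\le C\|p'\|_*$. In particular the matrix is invertible.

For $\eta=\bar v-v$, the right side is
$$
p'=(\mathrm{Id}-\bar M)(\bar\Lambda-\Lambda)v-(\bar M-M)\Lambda v .
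$$
This gives the first bound. For the second, substitute the equation for $v$ into $p^T\bar\Lambda\bar v$, and the equation for $\bar v$ into $p^T\Lambda v$. The result is
$$
p^T(\bar\Lambda\bar v-\Lambda v)=v^T(\bar\Lambda-\Lambda)\bar v+(\bar\Lambda\bar v)^T(M-\bar M)\Lambda v .
$$
The first term is at most $C(\|v_V\|^2+\zeta^2)$ in absolute value. The second is at most $\zeta\|\bar\Lambda\bar v\|\prec\sigma^{3/2}/N$. Now use (5) and $\sigma\le CN$. ∎

By (2), Lemma 3 applies to a nearby dataset $J$, with $v=Bp_J$ and $\bar v=\Delta z=z_J-z_I$. Define
$$
V_J=\{j:\operatorname{sign}\theta_{J,j}\ne\operatorname{sign}\theta_{I,j}\},\qquad T(t)=\{j:\gamma_j(I)\le t\},
$$
$$
\mathrm{Far}_J=\{j:|\Delta z_j|>\delta/2\},\qquad \rho_J=\|v_{V_J\cap T(\delta)}\|+\zeta .
$$
Note that $|T(\delta)|\le e\Phi_I$. If $j\in V_J$, then $|\Delta z_j|\ge\gamma_j(I)$. Hence $V_J\subseteq T(\delta)\cup\mathrm{Far}_J$.

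Put $\eta=\Delta z-v$. On $\mathrm{Far}_J$, (5) gives $|\eta_j|\ge|\Delta z_j|/2>\delta/4$. Lemma 3 gives $16\|\eta\|_*^2/\delta^2<s$. So $\mathrm{Far}_J$ is sparse, and $|\mathrm{Far}_J|\le16\|\eta\|_*^2/\delta^2$. Insert the bound
$$
\|v_{V_J}\|\le\|v_{V_J\cap T(\delta)}\|+4L^3\|\eta\|_*/\delta
$$
into Lemma 3 and absorb the last term. This yields
$$
\|\Delta z-v\|_*\le C\rho_J,\qquad |\mathrm{Far}_J|\le C\rho_J^2/\delta^2,\qquad \rho_J^2\le C(L^6\Phi_I+\zeta^2). \tag{7}
$$
Since $\Phi_I\le e^{1/2}\Phi_J+|\mathrm{Far}_J|$, we also obtain
$$
\Phi_I\le2\Phi_J+C\zeta^2. \tag{8}
$$

### A.4 Resampling one label

Let $(x,y)$ be a new point, and let $y'$ be a conditionally independent copy of $y$ given $x$. Let $\psi$ and $\psi'$ be the scores of the new point in the fits to $I\cup\{(x,y)\}$ and $I\cup\{(x,y')\}$. Let $S'$ be the union of the two supports.

By (1), $c\|\Delta\beta\|^2\le(\psi-\psi')x^T\Delta\beta$. Also $y-y'=\psi-\psi'+t\,x^T\Delta\beta/N$ for some $t\in[0,1]$. Hence, when $y\ne y'$,
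$$
1\le\frac{y-y'}{\psi-\psi'}\le1+\frac{C\|x_{S'}\|^2}{N}\le H(x):=1+\frac{C\|x\|_*^2}{N}. \tag{9}
$$

The next lemma tests an exchangeability identity against a bounded increasing function. This device comes from the concentration inequality approach to Stein's method (Chen et al., 2011).

**Lemma 4.** *For each $j$, let $Z_j$ be a deterministic set of one to three real numbers, each of absolute value at least $\tau$. Let $\ell\in[\delta,r]$, and put*
$$
\Psi_I=\sum_j\exp\big(-\operatorname{dist}(z_{I,j},Z_j)/\ell\big).
$$
*For the base $I=[N]\setminus\{n\}$ and $J=[N]$,*
$$
\langle\Psi_I\rangle\le C\langle\rho_J^2\rangle+CL^3\ell/\sqrt N .
$$

*Proof.* Let $g_j(t)=\int_0^t\exp(-\operatorname{dist}(t',Z_j)/\ell)\,dt'$, and let $g(z)=(g_j(z_j))_j$. Then $0<g_j'\le h$ and $|g_j|\le6\ell h$, and $\log g_j'$ is $1/\delta$-Lipschitz.

Resample each label separately, and put
$$
q_n=\Sigma^{-1}x_n,\qquad \alpha_n=(y_n-y_n')\min\Big\{\frac{y_n-y_n'}{\psi_n-\psi_n'},\,H(x_n)\Big\}.
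$$
The ratio is read as $+\infty$ if $\psi_n=\psi_n'$. Swapping $y_n$ and $y_n'$ changes the sign of $\alpha_n$. By (9), the truncation is inactive when $\sigma\le4s$. So, on that event and up to negligible errors,
$$
\mathbb E[\alpha_n\mid x_n,I]=0,\qquad
\mathbb E[\alpha_n\psi_n\mid x_n,I]=\tfrac12\mathbb E[\alpha_n(\psi_n-\psi_n')\mid x_n,I]=\operatorname{Var}(y_n\mid x_n). \tag{10}
$$
Equation (9) also gives $|\alpha_n-(y_n-y_n')|\le CL^3\sigma/N$ and $|\alpha_n|\le CL^3$. We estimate $\langle\alpha_nq_n^Tg(z_J)\rangle$ in two ways.

*Upper bound.* Write $g=g(z_J)$. Then $\|g\|_1\le6\ell\sigma$ and $\|g\|\le6\ell\sqrt\sigma$. Split $g$ into blocks of $s$ coordinates in decreasing order of magnitude. Lemma 1(a) then gives
$$
\frac1N\sum_n|q_n^Tg|\le C\big(\|g\|+\|g\|_1/\sqrt s\big)\le C\ell\sqrt\sigma .
$$
Bernstein's inequality gives $\|\sum_n(y_n-y_n')q_n\|_\infty\le L\sqrt N$. Therefore
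$$
\chi_J\Big|\frac1N\sum_n\alpha_nq_n^Tg\Big|\le\frac{6L\ell}{\sqrt N}+\frac{CL^3\ell\sqrt\sigma}{N}\le\frac{CL^3\ell}{\sqrt N}.
$$
By (4), replacing $\chi_J$ by $\chi_{[N]\setminus\{n\}}$ in the $n$th term costs at most $CL^9\ell/\sqrt{\sigma N}$ in total. Since $\sigma\ge L^{12}$, exchangeability yields
$$
|\langle\alpha_nq_n^Tg(z_J)\rangle|\le CL^3\ell/\sqrt N .
$$

*Lower bound.* Drop the index $n$. By (10), we may replace $g(z_J)$ by $g(z_J)-g(z_I)$. Put $g_j'=g_j'(z_{I,j})$, $v=\psi Bx$ and $\eta=\Delta z-v$. Write
$$
g_j(z_{J,j})-g_j(z_{I,j})=g_j'v_j+g_j'\eta_j+\mathrm{rem}_j .
$$

For the first term, (10) gives
$$
\mathbb E[\alpha q_jv_j\mid I]=(B\Sigma\Sigma^{-1})_{jj}=B_{jj}\ge c .
$$
So it contributes at least $c\langle\Psi_I\rangle$.

For the second term, $0\le g_j'\le1$ and $\sum_jg_j'\le\sigma$. Hence $\sum_jg_j'\eta_j^2\le\|\eta\|_*^2\le C\rho_J^2$. Also $\mathbb E[\alpha^2q_j^2\mid I]\le C$, because $|\alpha|\le|y-y'|H(x)$. By Cauchy–Schwarz, this term contributes at most $C\langle\Psi_I\rangle^{1/2}\langle\rho_J^2\rangle^{1/2}$ in absolute value.

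For the remainder, $|\mathrm{rem}_j|\le g_j'(\Delta z_j)^2/\delta$ outside $\mathrm{Far}_J$. On $\mathrm{Far}_J$, we have $|\mathrm{rem}_j|\le|\Delta z_j|\le8\eta_j^2/\delta$. Hence
$$
|\alpha|\,\|q\|_\infty\sum_j|\mathrm{rem}_j|\le CL^4(L^6\Psi_I+\rho_J^2)/\delta\le CL^{-2}(\Psi_I+\rho_J^2).
$$
Combining the upper and lower bounds and absorbing the terms in $\langle\Psi_I\rangle$ proves the lemma. ∎

### A.5 Resampling a block

For a dataset of size $N-1$, define
$$
\varphi=\langle\Phi\rangle+L^{a_1}/\sqrt N .
$$
The absolute constant $a_1$ is chosen so large that every error term $\prec N^{-1/2}$ in the next two proofs is $o(\varphi)$. In these proofs, $c$ and $C$ do not depend on the fixed integers $R$ and $K$.

**Lemma 5.** *Fix an integer $R\ge2$. For a dataset of size $N-1$ and all large $N$,*
$$
\big\langle\#\{j:\gamma_j\le R/2\}\big\rangle\le C\varphi/\sqrt R .
$$

*Proof.* **Step 1: choose the block size.** Let $K_1=1$ and $K_{i+1}=(2R^2K_i)^2$. The intervals $(\sqrt{K_i}/R,\,2RK_i]$ for $i\le R^2$ are disjoint, and they lie in $[0,\delta]$ for large $N$. So one of these values $K=K_i$ satisfies
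$$
\big\langle\#\{j:\sqrt K/R<\gamma_j\le2RK\}\big\rangle\le e\varphi/R^2. \tag{11}
$$
Take a base $I$ of size $N-1-K$. Form $J_1$ and $J_2$ by adding two independent blocks of $K$ points. Both have size $N-1$, so (11) applies to each. By (7) and (8),
$$
\langle|T(\delta)|\rangle\le C\varphi,\qquad \langle|\mathrm{Far}_{J_i}|\rangle\le CL^{-18}\varphi. \tag{12}
$$

**Step 2: decouple the new points.** For $k\in J_i\setminus I$, let $\tilde\psi_k=\psi_k(I\cup\{k\})$ and $\xi_k=\tilde\psi_kx_k$. Given $I$, the $\xi_k$ are i.i.d. Put
$$
P=\sum_{k\in J_1\setminus I}\xi_k-\sum_{k\in J_2\setminus I}\xi_k,\qquad
\pi=\sum_{i=1}^2\sum_{k\in J_i\setminus I}|\psi_k(J_i)-\tilde\psi_k| .
$$

Each term of $\pi$ is at most $|x_k^Td|$, where $d=\theta_{J_i}-\theta_{I\cup\{k\}}$. By Lemma 2, $d$ is sparse and $\|d\|\prec N^{-1/2}$. Moreover, $d$ is a symmetric function of the points of $I\cup\{k\}$. So is the event that $d$ has these two properties and Lemma 1(a) holds for $I\cup\{k\}$. On this event, $|x_k^Td|$ has the same expectation as the average of $|x_m^Td|$ over $m\in I\cup\{k\}$, which is at most $C\|d\|$. Therefore
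$$
\langle\sigma\pi\rangle\prec N^{-1/2},\qquad \pi\prec1. \tag{13}
$$

Let $w$ be determined by $I$. By (9),
$$
\operatorname{Var}(w^T\xi_k\mid I)\ge\tfrac12\mathbb E\big[(w^Tx)^2(y-y')^2/H(x)^2\big]-o(\|w\|^2)\ge c\|w\|^2 .
$$
The last step uses Assumption 2 and the inequality $(\mathbb EQ)^2\le\mathbb E[Q/H^2]\,\mathbb E[QH^2]$ for $Q=(w^Tx)^2(y-y')^2$. By (3), $\mathbb E[(w^T\xi_k)^4\mid I]\le C\|w\|^4$. Since $P$ is conditionally a sum of $K$ independent centered terms,
$$
\mathbb E[(w^TP)^2\mid I]\ge cK\|w\|^2,\qquad \mathbb E[(w^TP)^4\mid I]\le CK^2\|w\|^4. \tag{14}
$$

**Step 3: upper bounds on the movement.** Let $\Delta$ denote the value at $J_1$ minus the value at $J_2$. Put $T=T(RK)$ and $U=T\cup V_{J_1}\cup V_{J_2}$. Then $U\setminus T(\delta)\subseteq\mathrm{Far}_{J_1}\cup\mathrm{Far}_{J_2}$.

Equation (2) and Lemma 3 give $\|\Delta z_U\|\le C(\|(B\Delta p)_U\|+\zeta)$. Also $\|B(\Delta p-P)\|_\infty\le L\pi$. Use (13) and (14) on $T(\delta)$, and use (5) on the rest of $U$. With (12), this gives
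$$
\langle\|\Delta z_U\|^2\rangle\le CK\varphi. \tag{15}
$$

For a single block the sum of the $\xi_k$ need not be centered, and the same argument gives $\langle\|(z_{J_i}-z_I)_{T(\delta)}\|^2\rangle\le CK^2\varphi$. Define
$$
\mathcal M=\{j\in T(\delta):|z_{J_i,j}-z_{I,j}|>RK/2\text{ for some }i\}.
$$
Then
$$
\langle|\mathcal M|\rangle\le C\varphi/R^2. \tag{16}
$$

**Step 4: a lower bound on the movement.** Let $S_0=S\setminus T$. For $j\in T$, define a vector $W_j$ that equals $1$ at coordinate $j$, equals $-M_{S_0S_0}^{-1}M_{S_0j}$ on $S_0$, and is zero elsewhere. Let $W$ have these vectors as its columns. Then $\|W_j\|\ge1$ and $\|W\|_{\mathrm{op}}\le C$, and the rows of $MW$ indexed by $S_0$ vanish.

Put $w=WW^TP$ and $\omega_j=|w_j|+|(Mw)_j|$. Each $w_j$ and each $(Mw)_j$ is the inner product of $P$ with a vector of norm at most $C$ that is determined by $I$. By (14), and by the argument for (5),
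$$
\mathbb E[\omega_j^4\mid I]\le CK^2,\qquad \omega_j\le L^3,\qquad \max_{m\in I}|x_m^Tw|\prec\sqrt\sigma .
$$
Since $w$ is supported on $S_0\cup T$, we also have $w^Tx_k\prec\sigma$ for every new point. By (1),
$$
\|W^TP\|^2=w^TP=w^T\Delta u+(Mw)^T\Delta\beta+w^T(\bar M-M)\Delta\beta+w^T(P-\Delta p).
$$
By (6), the third term is $\prec\sigma^{3/2}/N$. The fourth is $\prec\sigma\pi$. Both have weighted expectation $o(\varphi)$.

A coordinate $j\notin U$ contributes nothing to the first two terms. If $j\in S_0$, then $\Delta u_j=0$ and $(Mw)_j=0$. Otherwise $w_j=0$ and $\Delta\beta_j=0$. Since $|\Delta u_j|$ and $|\Delta\beta_j|$ are at most $|\Delta z_j|$, the lower bound in (14) gives
$$
cK\langle|T|\rangle\le\Big\langle\sum_{j\in U}\omega_j|\Delta z_j|\Big\rangle+o(\varphi). \tag{17}
$$

**Step 5: compare the bounds.** Split $U$ into three parts.

- Let $U_1=U\setminus T(\delta)$. Its contribution to (17) is at most $L^3\langle|U_1|\rangle^{1/2}\langle\|\Delta z_U\|^2\rangle^{1/2}$. This is $o(\varphi)$ by (12) and (15).

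- Let $U_2$ consist of those $j\in T\setminus\mathcal M$ with $\gamma_j(J_1),\gamma_j(J_2)\le\sqrt K/R$. For such $j$, $|\Delta z_j|\le RK$, whereas the thresholds $\pm\tau$ are at least $2L$ apart. So both positions are near the same threshold, and $|\Delta z_j|\le2\sqrt K/R$. The contribution is at most $CK\varphi/R$.

- Let $U_3$ be the rest, so $U_3\subseteq T(\delta)$. If $j\in U_3\setminus T$, then $j$ changed sign from a distance greater than $RK$, so $j\in\mathcal M$. If $j\in U_3\cap T$ and $j\notin\mathcal M$, then $\sqrt K/R<\gamma_j(J_i)\le2RK$ for some $i$. By (11) and (16), $\langle|U_3|\rangle\le C\varphi/R^2$. By Hölder's inequality, the contribution is at most
$$
\langle\|\Delta z_U\|^2\rangle^{1/2}\Big\langle\sum_{j\in T(\delta)}\omega_j^4\Big\rangle^{1/4}\langle|U_3|\rangle^{1/4}\le CK\varphi/\sqrt R .
$$

Dividing (17) by $K$ gives $\langle|T|\rangle\le C\varphi/\sqrt R$. Finally,
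$$
\{j:\gamma_j(J_1)\le R/2\}\subseteq T\cup\mathcal M\cup\mathrm{Far}_{J_1},
$$
and the lemma follows from (12) and (16). ∎

We can now combine the two resampling arguments.

**Proposition 3 (Anti-concentration).** *For $I=[N]\setminus\{n\}$ and $J=[N]$,*
$$
\langle\Phi_I\rangle+\langle\rho_J^2\rangle+\langle|V_J|\rangle\prec N^{-1/2}.
$$

*Proof.* Here $v=\psi_nBx_n$, so (3) gives $\mathbb E[v_j^4\mid I]\le C$. By (7), $\langle\|\Delta z_{T(\delta)}\|^2\rangle\le C\varphi$. Every $j\in V_J$ has $\gamma_j(I)\le R/2$ or $|\Delta z_j|>R/2$. Lemma 5 therefore gives $\langle|V_J\cap T(\delta)|\rangle\le C\varphi/\sqrt R$. By Cauchy–Schwarz,
$$
\langle\rho_J^2\rangle\le2\langle|V_J\cap T(\delta)|\rangle^{1/2}\Big\langle\sum_{j\in T(\delta)}v_j^4\Big\rangle^{1/2}+2\langle\zeta^2\rangle\le CR^{-1/4}\varphi+o(\varphi).
$$
Apply Lemma 4 with $Z_j=\{-\tau,\tau\}$ and $\ell=\delta$, so that $\Psi_I=\Phi_I$. It gives $\langle\Phi_I\rangle\le CR^{-1/4}\varphi+o(\varphi)$.

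Fix $R$ so large that the right side is at most $\varphi/2$ for large $N$. Then $\varphi\le2L^{a_1}/\sqrt N$. This bounds the first two terms. For the third, use $|V_J|\le e\Phi_I+|\mathrm{Far}_J|$ and (7). ∎

### A.6 Proof of Theorem 1

We first compare $\sigma$ with the support size. Let $z_j^*=N\theta_j^*+\tau\operatorname{sign}\theta_j^*$, taking $z_j^*=\tau$ if $\theta_j^*=0$. Apply Lemma 4 with $Z_j=\{-\tau,\tau,z_j^*\}$ and $\ell=r$. We have $\Psi_J\le2\Psi_I+|\mathrm{Far}_J|$. So Proposition 3, (4) and Assumption 3 give $\mathbb E[\chi_J\Psi_J]\le C/L$ for the full data. Outside an event of probability $C/L$, admissibility therefore implies $\Psi_J\le\sigma/10$.

Let $S_1=\{j\in\hat S:|\hat\theta_j-\theta_j^*|>r/N\}$. An active coordinate outside $S_1$ has $z_{J,j}$ within distance $r$ of $Z_j$. Indeed, it is within $r$ of $z_j^*$ if $\hat\theta_j$ and $\theta_j^*$ have the same sign, and within $r$ of $\pm\tau$ otherwise. An inactive coordinate contributes equally to $\hat D$ and $\Psi_J$. Hence $\hat D\le|S_1|+e\Psi_J$, and
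$$
\sigma\le2L^{12}+2|S_1|\le2L^{12}+2\min\big\{|\hat S|,\ L^8N\|\hat\theta-\theta^*\|^2\big\}. \tag{18}
$$
This proves the claim about $\hat D$, and it shows that $\sigma\prec1+|\hat S|$.

Let $V_n$ be the set of coordinates whose sign changes when point $n$ is removed. By Proposition 3, (4) and Markov's inequality, outside an event of probability $C/L$, admissibility implies
$$
\frac1N\sum_n|V_n|\prec\sigma/\sqrt N. \tag{19}
$$
This gives the bound on support changes.

Now use Lemma 3 twice, with base $[N]\setminus\{n\}$, $p=x_n$ and $V=V_n$.

- With the secant matrices of (2), $\psi_n\bar\Lambda\bar v=N(\hat\theta-\hat\theta_{\setminus n})$.
- With $\bar\Lambda$ the indicator of $\hat S$ and $\bar M=\nabla^2F_{\setminus n}(\hat\theta)$, $\psi_n\bar\Lambda\bar v=N(\hat\theta-\mathrm{NS}_n)$.

Both vectors are close to the same $\psi_n\Lambda v$. Hence
$$
N^2\|\mathrm{NS}_n-\hat\theta_{\setminus n}\|^2+N|x_n^T(\mathrm{NS}_n-\hat\theta_{\setminus n})|\prec|V_n|+\sigma/\sqrt N .
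$$
The derivative of the loss at $x_n^T\hat\theta_{\setminus n}$ is at most $L$ in absolute value, and $b''\le1$. So the difference of the losses is $\prec(|V_n|+\sigma/\sqrt N)/N$. Averaging over $n$ and using (19) proves the theorem. ∎

For the remark on the infinitesimal jackknife, put $w_n=N^{-1}x_{n\hat S}^T[\nabla^2F_{\setminus n}(\hat\theta)_{\hat S\hat S}]^{-1}x_{n\hat S}\prec\sigma/N$. The Newton step lowers the $n$th prediction by $\psi_nw_n$. By the Sherman–Morrison formula, the jackknife lowers it by $\psi_nw_n/(1+b''(x_n^T\hat\theta)w_n)$. The difference is $\prec\sigma^2/N^2$.

### A.7 Proofs of Theorems 2 and 3

We use a weighted form of the leave-two-out variance argument of Kumar et al. (2013) and Bayle et al. (2020). Put
$$
m_\theta(x,y)=f(x^T\theta,y)-f(x^T\theta^*,y)-\mathcal E(\theta).
$$
This function has mean zero. For bounded $\theta,\theta'$, Assumption 1 gives $\|m_\theta-m_{\theta'}\|_{L^2}\le C\|\theta-\theta'\|$. At an independent point, also $m_\theta\prec\|\theta-\theta^*\|$. Define
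$$
\Gamma_I=\big(\sigma_I+N\|\theta_I-\theta^*\|^2\big)^{1/2},\qquad
\nu_I=\frac{\mathrm{cut}(\sigma_I/s)}{\Gamma_I}\,1\{\|\theta_I\|\le C_0\},\qquad
Y_I=\nu_I\,m_{\theta_I}.
$$
Suppose $I$ and $J$ differ by one point, and $\nu_I$ or $\nu_J$ is nonzero. Lemma 2 gives
$$
\|\theta_I-\theta_J\|\prec\frac{\sqrt\sigma}{N},\qquad \Gamma_I-\Gamma_J\prec\frac{\Gamma_I}{\sqrt N},\qquad \nu_I-\nu_J\prec\frac1{\Gamma_I\sqrt N}. \tag{20}
$$
In $L^2$ over a fresh point, we therefore have $\|Y_I\|_{L^2}\le C/\sqrt N$ and $\|Y_I-Y_J\|_{L^2}\prec1/N$.

Write $Y(n)$ for $Y(x_n,y_n)$. For $n\ne k$, conditioning on all points but one shows that
$$
\mathbb E\big[Y_{\setminus n}(n)\,Y_{\setminus k}(k)\big]=\mathbb E\big[(Y_{\setminus n}-Y_{\setminus\{n,k\}})(n)\,(Y_{\setminus k}-Y_{\setminus\{n,k\}})(k)\big]\prec N^{-2}.
$$
Thus $\mathbb E(\sum_nY_{\setminus n}(n))^2\prec1$. With probability at least $1-C/L$, it follows that $\sum_nY_{\setminus n}(n)\prec1$.

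If $\lambda$ is admissible, the full data have $\nu=1/\Gamma$. By (20), replacing $\nu_{\setminus n}$ by $\nu$ changes each summand by a term $\prec1/N$. Hence $\sum_nm_{\hat\theta_{\setminus n}}(x_n,y_n)\prec\Gamma$. Since $\nabla\mathrm{Err}(\theta^*)=0$, we also have
$$
\mathcal E(\hat\theta_{\setminus n})-\mathcal E(\hat\theta)\prec\frac{\Gamma}{\sqrt N}\cdot\frac{\sqrt\sigma}{N}\prec\frac\Gamma N .
$$
Therefore
$$
\mathrm{LOO}-\mathrm{Err}(\hat\theta)-\Xi=\frac1N\sum_n\Big[m_{\hat\theta_{\setminus n}}(x_n,y_n)+\mathcal E(\hat\theta_{\setminus n})-\mathcal E(\hat\theta)\Big]\prec\frac\Gamma N .
$$
By Theorem 1, $\mathrm{ALO}-\mathrm{LOO}\prec\sigma/N^{3/2}\prec\Gamma/N$. Finally, (18) and the curvature of $\mathrm{Err}$ give $\Gamma^2\prec1+N\mathcal E(\hat\theta)$. This proves Theorem 2. ∎

For Theorem 3, take a union bound over $\mathcal G$. Let $\lambda$ be admissible, and put $t=\mathcal E(\hat\theta_\lambda)^{1/2}$ and $\hat t=\mathcal E(\hat\theta_{\hat\lambda})^{1/2}$. Since $\hat\lambda$ minimizes the criterion and $\Xi$ cancels,
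$$
\hat t^{\,2}-\varepsilon\hat t-\varepsilon^2\le t^2+\varepsilon t+\varepsilon^2 .
$$
Thus $(\hat t-\varepsilon/2)^2\le(t+\varepsilon/2)^2+2\varepsilon^2$, which gives $\hat t\le t+3\varepsilon$. ∎

### A.8 Proof of Proposition 2

In part 1, $D\log(e+1)\le AN$, so $\hat D\le D\le s$.

Part 2 follows the usual sparse eigenvalue argument (Bickel et al., 2009). Let $X$ be the covariate matrix and $\psi=(\psi_n)_n$. Comparing the objective at $\hat\theta$ and at $0$ gives $\|\psi\|^2\le CN$ and $\mu\|\hat\theta\|^2\le C$. Since $u=X^T\psi-N\mu\hat\theta$, Lemma 1(a) gives $\|u\|_*\le CN$ for every $\lambda$.

The hypothesis implies $\lambda^2\ge C'/s$ for a large constant $C'$. So fewer than $s/2$ coordinates have $|u_j|\ge\tau/2$. The other coordinates contribute at most $De^{-\tau/(2r)}\le De^{-cL^4}\le1$ to $\hat D$. Hence $\hat D\le s$. ∎

## Appendix B: Proof of Proposition 1

Consider ridge regression with penalty $\|\theta\|^2$. Let $\mathcal T$ be the finite set of all its possible fits on $N$ or $N-1$ points. Define
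$$
\mathrm{pen}(\theta)=\tfrac12\|\theta\|^2+\max_{t\in\mathcal T}\big(t^T\theta-\tfrac12\|t\|^2\big).
$$
At $\theta=t_0\in\mathcal T$, the maximum is attained only by $t_0$. So $\mathrm{pen}$ is smooth near $t_0$, with gradient $2t_0$ and Hessian $\mathrm{Id}$ there. It therefore has the same full and leave-one-out fits as the ridge penalty, whose Hessian is $2\,\mathrm{Id}$.

Put $w_n(t)=x_n^T(X_{\setminus n}^TX_{\setminus n}+tN\,\mathrm{Id})^{-1}x_n$. The exact leave-one-out residual is $\psi_n(1+w_n(2))$, while the Newton step gives $\psi_n(1+w_n(1))$.

With probability tending to one, $\|X\|_{\mathrm{op}}^2\le CN$. Since $\|x_n\|^2=N$, this implies $w_n(1)-w_n(2)\ge c$ for all $n$. Also $\psi=2N(XX^T+2N\,\mathrm{Id})^{-1}(y_1,\dots,y_N)^T$, so $\|\psi\|^2\ge cN$. Hence
$$
\mathrm{ALO}-\mathrm{LOO}=\frac1{2N}\sum_n\psi_n^2\big[(1+w_n(1))^2-(1+w_n(2))^2\big]\ge c. \qquad ∎
$$
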